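# Invariant Random Metric Tensors and the Limits of Fisher Information Estimates on Neuromanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutchinson's method estimates the Fisher information matrix of a classifier from $m$ backward passes, with a coefficient of variation of at most $\sqrt{2/m}$ on each diagonal entry. We determine how far this guarantee can be improved, separately for each distribution of the score. We first prove a Čencov theorem for random metric tensors: those invariant under sufficient statistics are built from the exact metric, Gaussian probes and sampled labels. We then show that no algorithm with an unbiased positive semidefinite output can guarantee a standard deviation below $\sum_x F_x\sqrt{\min\{2,\kappa_x-1\}/m}$, where $F_x$ and $\kappa_x$ are the variance and kurtosis of the score at input $x$. This holds for adaptive algorithms that also use forward-mode passes. It is attained up to a factor $1+O(1/m)$ when all $\kappa_x>1$, and for one pass we find the exact optimum.

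## 1 Introduction

Let $p(y\mid x,\theta)$ be a classifier with parameters $\theta\in\mathbb R^d$, evaluated on inputs $x=1,\dots,N$, and write $\ell_{xy}=\log p(y\mid x,\theta)$. Its parameter space, the neuromanifold, carries the Fisher information matrix (FIM)

$$
\mathcal F=\sum_{x,y}p(y\mid x,\theta)\,\frac{\partial\ell_{xy}}{\partial\theta}\frac{\partial\ell_{xy}}{\partial\theta^\top}.
$$

Sun (2025) compares two random estimates of $\mathcal F$. The Monte Carlo (MC) estimate uses gradients at sampled labels, and its coefficient of variation (CV) is unbounded. Hutchinson's estimate is the outer product of $\sum_{x,y}\sqrt{p(y\mid x,\theta)}\,\xi_{xy}\,\partial\ell_{xy}/\partial\theta$ with itself, where $\xi$ is Gaussian or Rademacher noise. It costs one backward pass, and an average of $m$ copies has variance at most $2\mathcal F_{ii}^2/m$ on the diagonal. Sun leaves open whether variance reduction in the style of Hutch++ (Meyer et al., 2021) can improve it.

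A worst-case lower bound would not settle this question, because a better method might exploit scores that are skewed, sparse or heavy-tailed. We therefore fix an arbitrary distribution of the score at each input and ask for the best guarantee at those distributions. To leading order, the answer is to use the better of the two known estimates at each input.

Our contributions are: ① a classification of the random metric tensors that are invariant under sufficient statistics; ② their optimal variance on every model; ③ a proof that no algorithm with an unbiased positive semidefinite (psd) output has a better guarantee, whether or not it is invariant; ④ a characterization of Gaussian Hutchinson as the only invariant $m$-pass estimate whose CV never exceeds $\sqrt{2/m}$.

Section 2 works in the space of output distributions, which Sun calls the core space. Section 3 gives the lower bounds, and Section 4 applies them to Hutchinson's estimate. Sections 5 and 6 discuss earlier work and limitations. Proofs are in the appendices.

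### Notation and Conventions

A *core point* $p=(p_x)_{x\le N}$ consists of strictly positive probability vectors on finite label sets, whose sizes may differ. Its tangent space $T_p$ consists of the *scores* $s=(s_x)$, where $s_x$ is a function of the label with mean zero under $p_x$. We put

$$
F_x(s)=\mathbb E\,s_x^2,\qquad \kappa_x=\frac{\mathbb E\,s_x^4}{F_x^2},\qquad \sigma_x=F_x\sqrt{\min\{2,\kappa_x-1\}},
$$

with $\sigma_x=0$ if $s_x=0$. We write $F=\sum_xF_x$ and $\sigma=\sum_x\sigma_x$. The number $\sigma_x$ is the smaller of the standard deviations given by one Gaussian probe and by one sampled label at $x$.

The Jacobian $J=\partial\ell/\partial\theta$ maps $\mathbb R^d$ to $T_p$, and $v^\top\mathcal Fv=F(Jv)$. Every pair $(p,J)$ occurs: take the log-linear model with logits $\log p+J\theta$ at $\theta=0$. A *backward pass* returns $J^\top u$ for a chosen $u$, and a *forward-mode pass* returns $Jv$ for a chosen $v$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

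## 2 Random Geometry of the Core Space

A *random metric* $Q$ assigns to every core point $p$ a random psd quadratic form $Q_p$ on $T_p$. Only the law of each $Q_p$ matters. The corresponding estimate of the FIM is the pullback $v\mapsto Q_p(Jv)$. We call $Q$ *unbiased* if $\mathbb E\,Q_p=F$. If $Q_p$ has rank at most $m$, its pullback can be computed with $m$ backward passes.

A *refinement* $\phi:p'\to p$ consists of maps $\phi_x$ between label sets that push $p'_x$ forward to $p_x$. The scores $s$ and $s\circ\phi$ describe the same statistical model, with labels renamed or split in proportions that do not depend on $\theta$.

We call $Q$ *invariant* if the form $s\mapsto Q_{p'}(s\circ\phi)$ has the law of $Q_p$ for every refinement. This is the axiom of Čencov (1982), imposed in distribution. We call $Q$ *continuous* if, for fixed label sets, the law of $f\mapsto Q_p(f-\mathbb E_pf)$ is weakly continuous in $p$. Here $f$ is centred separately at each input.

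A *design* $\omega$ consists of numbers $c_x\ge0$ and square-summable families of vectors $\gamma_{xk},\beta_{xj}\in\ell^2$. Draw independent standard Gaussians $\xi_{xky}$ and labels $Y_{xj}\sim p_x$. Set $W_{xk}(s)=\sum_y\sqrt{p_x(y)}\,\xi_{xky}\,s_x(y)$ and

$$
Q^\omega_p(s)=\sum_xc_xF_x(s)+\Big\|\sum_{x,k}\gamma_{xk}W_{xk}(s)+\sum_{x,j}\beta_{xj}\,s_x(Y_{xj})\Big\|^2. \tag{1}
$$

The design may itself be random, independently of the probes and labels.

*Table 1: Familiar estimates as designs. Here $k\le m$, and unlisted coefficients are zero.*

| Estimate | Design |
|---|---|
| Exact FIM | $c_x=1$ |
| Gaussian Hutchinson, $m$ probes | $\gamma_{xk}=e_k/\sqrt m$ |
| MC, one label per input in each pass | $\beta_{xk}=e_k/\sqrt m$ |
| MC, $m$ sampled inputs and labels | $\beta_{x_kk}=\sqrt{N/m}\,e_k$, with $x_k$ uniform |

For a design, define

$$
S_x=\sum_k\gamma_{xk}\gamma_{xk}^\top+\sum_j\beta_{xj}\beta_{xj}^\top,\qquad t_x=c_x+\operatorname{tr}S_x,\qquad b_x=\sum_j\|\beta_{xj}\|^4.
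$$

**Lemma 1 (Moments of a Design).** *For a fixed design, $0\le b_x\le\|S_x\|^2$, the mean of $Q^\omega_p(s)$ is $\sum_xt_xF_x$, and*

$$
\operatorname{Var}Q^\omega_p(s)=2\Big\|\sum_xF_xS_x\Big\|^2+\sum_xb_x\big(\mathbb E\,s_x^4-3F_x^2\big). \tag{2}
$$

*This variance is at most $K_s\|\sum_xS_x\|^2$, where $K_s=3\max_x\mathbb E\,s_x^4$.*

Formula (1) exhausts the invariant possibilities.

**Theorem 2 (Random Čencov Theorem).** *A random metric $Q$ is invariant and continuous if and only if there is a random design $\omega$, whose law does not depend on $p$, such that $Q_p$ has the law of $Q_p^\omega$ for all $p$. Moreover:*

1. *An invariant unbiased metric is automatically continuous. A design is unbiased exactly when $\mathbb E\,t_x=1$ for all $x$.*
2. *$Q$ has rank at most $m$ if and only if the design can be chosen with all $c_x=0$ and all vectors in $\mathbb R^m$.*

**Remark.** If $Q$ is deterministic, (2) applied to scores with $\kappa_x\ge3$ gives $S_x=0$. Hence $Q=\sum_xc_xF_x$. For $N=1$ this is Čencov's theorem.

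**Remark.** Rademacher probes are not invariant. By Theorem 11 of Sun (2025), one such probe has variance $2F^2-2\sum_{x,y}p_x(y)^2s_x(y)^4$. Splitting each label into $k$ equal parts divides the saving by $k$. Section 3.2 covers estimates of this kind.

## 3 FIM for Classifier Networks: Lower Bounds

### 3.1 Invariant Estimates

Let $V_m(s)$ be the infimum of $\operatorname{Var}Q_p(s)$ over invariant unbiased random metrics of rank at most $m$. The metric may be tuned to $p$ and $s$, but it must remain unbiased on all models. When $s$ is the $i$th column of $J$, this is the best variance for the entry $\mathcal F_{ii}$.

**Theorem 3 (Optimal Variance).** *For all $p$, $s$ and $m$,*

$$
V_m(s)\ \ge\ \frac{\sigma^2}{m}=\frac1m\Big(\sum_xF_x\sqrt{\min\{2,\kappa_x-1\}}\Big)^2 .
$$

*If all $\sigma_x>0$, put $\Delta=\max_xF_x/\sigma_x-\min_xF_x/\sigma_x$. Then*

$$
V_m(s)\le\frac{\sigma^2}{m}\Big(1+\frac{\Delta^2}{4m}\Big).
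$$

*For a single pass and every $s$,*

$$
V_1(s)=\Big(\sum_xF_x\sqrt{\min\{3,\kappa_x\}}\Big)^2-F^2 .
$$

The ratio between the two bounds does not depend on the number of inputs. They coincide when $N=1$ and when all $\kappa_x\ge3$.

**Remark.** For $N=1$ and an unbiased design of rank at most $m$, (2) gives

$$
\operatorname{Var}Q_p(s)\ge\mathbb E\big(\|S\|^2-b\big)\cdot2F^2+\mathbb E\,b\cdot\operatorname{Var}(s^2).
$$

The two weights are nonnegative, do not depend on the model, and sum to at least $1/m$. Hence the design is dominated, on all models at once, by tossing a suitably biased coin between $m$ Gaussian probes and $m$ sampled labels.

### 3.2 Arbitrary Algorithms

We now drop both invariance and the pullback form. An *$m$-pass algorithm* knows $p$ and $d$. It makes at most $m$ backward passes and at most $d/2$ forward-mode passes, in any order. Its queries and its output are arbitrary Borel functions of a random seed and the earlier replies. The output is a psd matrix $\hat{\mathcal F}$ with $\mathbb E\,\hat{\mathcal F}=\mathcal F$ for every $J$.

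Such an algorithm generically cannot extend its output beyond the gradients it has seen.

**Proposition 4 (Rank of the Output).** *Suppose $d>4\dim T_p$. For Lebesgue-almost every $J$, the range of $\hat{\mathcal F}$ lies almost surely in the span of the backward replies. In particular, $\operatorname{rank}\hat{\mathcal F}\le m$.*

**Theorem 5 (No Algorithm Has a Better Guarantee).** *Fix $p$, $s\in T_p$ and an $m$-pass algorithm. There are log-linear classifiers on $N$ inputs, with $n$ classes and $d=n^5$ parameters, such that as $n\to\infty$:*

1. *For each $x$, the law of $\partial\ell_{xy}/\partial\theta_i$ under the model converges to the law of $s_x$ in 4-Wasserstein distance, uniformly in $i$.*
2. *The diagonal entries satisfy*

$$
\liminf_{n\to\infty}\ \frac1d\sum_{i=1}^d\operatorname{Var}\hat{\mathcal F}_{ii}\ \ge\ V_m(s)\ \ge\ \frac{\sigma^2}{m}.
$$

Suppose that an algorithm comes with a bound on $\operatorname{Var}\hat{\mathcal F}_{ii}$ that depends continuously on the laws of the $i$th score. The bound $2\mathcal F_{ii}^2/m$ is an example, as is the MC variance. By Theorem 5, this bound is at least $V_m(s)$ at every $s$. Conversely, designs come arbitrarily close to $V_m(s)$ without adaptivity or forward-mode passes. Thus $V_m(s)$ is exactly the best guarantee available at $s$.

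**Remark.** The proof uses the limit on passes only through Proposition 4. The theorem therefore also holds for every unbiased psd estimate of rank at most $m$, even one computed with full knowledge of $J$.

## 4 Optimality of Hutchinson's Estimate

### 4.1 Confident Classifiers

By Theorem 3, the variance $2F^2/m$ can be improved only if some input has $\kappa_x<3$. Confident predictions rule this out, whatever the architecture.

**Corollary 6.** *Suppose that $\max_yp_x(y)\ge(3+\sqrt3)/6\approx0.789$ for every $x$. Then $V_m(s)=2F(s)^2/m$ for every $s\in T_p$. The threshold cannot be lowered.*

On such a classifier, Gaussian Hutchinson has the least variance among invariant unbiased estimates of rank at most $m$, in all parameter directions at once.

### 4.2 Uniqueness

The CV of an unbiased metric at $s\ne0$ is $\sqrt{\operatorname{Var}Q_p(s)}/F(s)$. Requiring it to be bounded removes the sampled labels from (1).

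**Theorem 7.** *Let $Q$ be invariant and unbiased.*

1. *Its CV is bounded over all $p$ and $s$ if and only if, in its design, all $\beta_{xj}$ vanish almost surely and all $\mathbb E\,t_x^2$ are finite.*
2. *If its CV is bounded and its rank is at most $m$, then $\mathbb E\,\psi(Q_p(s))\ge\mathbb E\,\psi\big(F(s)\chi_m^2/m\big)$ for all $p$, $s$ and convex $\psi\ge0$. Gaussian Hutchinson with $m$ probes attains equality.*
3. *If its rank is at most $m$ and its CV never exceeds $\sqrt{2/m}$, then it has the law of Gaussian Hutchinson with $m$ probes.*

**Remark.** Under the hypotheses of part 2, the mean relative absolute error on a nonzero diagonal entry is at least $\mathbb E|\chi_m^2/m-1|\sim2/\sqrt{\pi m}$. For $m=128$ this is about $0.10$. For comparison, Sun reports $0.11$ on CIFAR-100 with 128 Rademacher passes.

## 5 Related Work

Čencov (1982) characterized the Fisher metric among deterministic tensors. Montúfar et al. (2014) give versions for conditional distributions. The probabilistic antecedent of Theorem 2 is Kallenberg's (1973) representation of processes with exchangeable increments by a Brownian bridge and randomly placed jumps. The case of one input and rank one is essentially his theorem, and our compactness argument follows his strategy. The terms $c_xF_x$ are analogous to the extra diagonal term in the representation of exchangeable Gram matrices (Dovbysh and Sudakov, 1982).

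Random probing in the style of Hutchinson (1990) was applied to the Gauss–Newton diagonal by Chapelle and Erhan (2011). Martens et al. (2012, Theorem 4.1) prove that the variance $2H_{ii}^2$ is optimal among estimates $(A\xi)(B\xi)^\top$ with $AB^\top=H$ and Gaussian $\xi$. This is the closest optimality result that we know. It fixes the probe distribution, whereas Theorem 5 allows any probes and any adaptivity. Soen and Sun (2021, 2024) express the variance of MC estimates through fourth moments.

Worst-case lower bounds are known for trace estimation (Wimmer et al., 2014; Meyer et al., 2021) and for norm estimation from one-sided products (Halikias et al., 2026). Our bound holds separately at each score distribution. Benzing et al. (2019) and Barnes et al. (2025) find the best unbiased low-rank approximation of a known matrix in Frobenius norm. That optimum depends only on the singular values.

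We also use several classical ideas. The expression $(\sum_x\sigma_x)^2/m$ is familiar from survey sampling (Neyman, 1934; Godambe and Joshi, 1965), and our upper bound uses Neyman's allocation. The Gaussian conditioning in Proposition 4 is standard in query lower bounds; see, for example, Braverman et al. (2020).

## 6 Conclusion

Every continuous invariant random metric tensor is assembled from the exact FIM, Gaussian probes and sampled labels. For unbiased psd estimates, these ingredients already give the best variance guarantee at each score distribution. Hutchinson's guarantee can be improved only where the score has kurtosis below three.

The results have three limitations. They do not cover biased or indefinite estimates, or algorithms that output only a diagonal. Theorem 5 uses many classes, and a non-invariant estimate can do better on a particular model with few classes. Finally, for $m\ge2$ and general kurtoses, we give bounds on $V_m$ that agree to leading order rather than a closed form.

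## A Proof of Lemma 1

Write the vector in (1) as $X(s)=\sum_ia_iZ_i$, where the $Z_i$ are independent and centred, with variances $v_i$. For a finite sum, $\mathbb E\|X\|^2=\sum_iv_i\|a_i\|^2$, and

$$
\begin{aligned}
\operatorname{Var}\|X\|^2&=\sum_i\|a_i\|^4\operatorname{Var}Z_i^2+2\sum_{i\ne j}v_iv_j\langle a_i,a_j\rangle^2\\
&=2\Big\|\sum_iv_ia_ia_i^\top\Big\|^2+\sum_i\|a_i\|^4(\mathbb E Z_i^4-3v_i^2).
\end{aligned}
$$

Gaussian terms contribute nothing to the last sum, which gives (2). The same identities, applied to tails, show that the infinite series converges in $L^4$. The formulas therefore extend to it.

Two psd matrices have a nonnegative Frobenius inner product. This gives $b_x\le\|S_x\|^2$, $\sum_x\|S_x\|^2\le\|\sum_xS_x\|^2$ and $\|\sum_xF_xS_x\|\le(\max_xF_x)\|\sum_xS_x\|$. The last claim follows because $F_x^2\le\mathbb E\,s_x^4$. ∎

## B Proof of Theorem 2

**Step 1: A bound on the mean implies continuity.** Let $Q$ be invariant, with $\mathbb E\,Q_p\le KF$ for all $p$. Given $p$ and $\tilde p$ on the same label sets, let $\rho_x$ be a maximal coupling of $p_x$ and $\tilde p_x$, restricted to its support. Then $\rho$ refines both points.

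For a function $f$, let $s,\tilde s\in T_\rho$ be the lifts of $f-\mathbb E_pf$ and $f-\mathbb E_{\tilde p}f$. Since $\sqrt{Q_\rho}$ is a seminorm,

$$
\mathbb E\Big(\sqrt{Q_\rho(s)}-\sqrt{Q_\rho(\tilde s)}\Big)^2\le KF(s-\tilde s)\longrightarrow0\qquad\text{as }\tilde p\to p .
$$

By invariance, this couples the laws at $p$ and $\tilde p$, jointly for all $f$. A quadratic form is determined by finitely many values, so $Q$ is continuous.

**Step 2: Designs are invariant and continuous.** A refinement preserves the covariance of the Gaussian functionals $W_{xk}$, and maps a label drawn from $p'_x$ to one drawn from $p_x$. Hence $Q^\omega$ is invariant. For fixed $\omega$ it is continuous by Step 1 and Lemma 1. For random $\omega$, apply dominated convergence.

**Step 3: A space of designs.** Let $\Omega$ consist of tuples $(t_x,S_x,(\beta_{xj})_{j\ge1})_{x\le N}$, with each $S_x$ an infinite psd matrix, such that

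$$
\operatorname{tr}S_x\le t_x,\qquad \sum_j\beta_{xj}\beta_{xj}^\top\preceq S_x,\qquad \|\beta_{xj}\|^2\le t_x/j,
$$

and $\sum_xS_x$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$. Give $\Omega$ the topology of coordinatewise convergence, and put $t=\sum_xt_x$. Each condition is an intersection of closed conditions on finitely many coordinates. All coordinates are bounded on $\{t\le R\}$, so this set is compact.

A point of $\Omega$ determines a design in a Borel way. Take $c_x=t_x-\operatorname{tr}S_x$, and let the $\gamma_{xk}$ be the columns of $(S_x-\sum_j\beta_{xj}\beta_{xj}^\top)^{1/2}$.

We claim that the law of $Q_p^\omega$ is continuous in $\omega\in\Omega$. It suffices to work on $\{t\le R\}$. Let $X_k(s)$ be the coordinates of the vector in (1). Then

$$
Q_p^\omega(s)=\sum_xt_xF_x+\sum_k\Big(X_k(s)^2-\sum_xF_x\,(S_x)_{kk}\Big).
$$

Apply Lemma 1 to the design projected onto the coordinates $k>L$. Since $\lambda_k\le R/k$, the sum of the terms with $k>L$ has second moment at most $K_s\sum_{k>L}\lambda_k^2\le K_sR^2/L$. This is uniform in $\omega$. It therefore suffices to show that the joint law of the linear forms $X_1,\dots,X_L$ is continuous.

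Their characteristic function at $s^1,\dots,s^L\in T_p$ is

$$
\prod_x\Big[\exp\Big(-\tfrac12\sum_{k,l\le L}(S_x)_{kl}\,\mathbb E[s_x^ks_x^l]\Big)\prod_j\Psi_x\Big(\sum_{k\le L}\beta_{xjk}s_x^k\Big)\Big],
$$

where $\Psi_x(u)=e^{\mathbb E u^2/2}\,\mathbb E\,e^{iu}$, with expectations under $p_x$. For centred $u$ in a bounded set, $\Psi_x(u)=1+O(\|u\|^3)$. The $j$th factor is thus $1+O(j^{-3/2})$, uniformly on $\{t\le R\}$. The product converges uniformly and is continuous in $\omega$. Lévy's continuity theorem proves the claim.

**Step 4: Approximation.** Let $Q$ be invariant and continuous. Let $u_n$ be the core point that is uniform on $n$ labels at every input. A measurable spectral decomposition gives

$$
Q_{u_n}(f-\mathbb E_{u_n}f)=\Big\|\sum_x\sum_{j\le n}\beta_{xj}f_x(j)\Big\|^2,
$$

with $\sum_{x,j}\beta_{xj}\beta_{xj}^\top$ diagonal and nonincreasing. These vectors form a random design $\omega_n$ with no exact or Gaussian part.

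Fix $p$, and condition on the labels $(Y_{xj})_{j\le n}$ in (1). With probability tending to one, every label occurs. The maps $j\mapsto Y_{xj}$ are then a refinement from $u_n$ to the empirical distribution $\hat p$. By invariance, the conditional law of $Q_p^{\omega_n}$ is that of $s\mapsto Q_{\hat p}(s-\mathbb E_{\hat p}s)$. Since $\hat p\to p$ in probability, continuity shows that $Q_p^{\omega_n}$ converges in law to $Q_p$.

Now sort the $\beta_{xj}$ by decreasing norm within each $x$. This does not change the law of $Q_p^{\omega_n}$, and it places $\omega_n$ in $\Omega$.

**Step 5: Passing to the limit.** Choose $p$ and $s$ with all $F_x(s)=1$. Given $\omega$, the variable $Q_p^\omega(s)$ has mean $t$ and variance at most $K_st^2$. The Paley–Zygmund inequality gives

$$
\Pr\big(t(\omega_n)>R\big)\le4(1+K_s)\Pr\big(Q_p^{\omega_n}(s)>R/2\big).
$$

By Step 4 the right side tends to zero as $R\to\infty$, uniformly in $n$. Hence the laws of $\omega_n$ are tight, and a subsequence converges in law to some $\omega$. By Steps 3 and 4, $Q_p$ has the law of $Q_p^\omega$ for every $p$.

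Statement 1 follows from Step 1 and Lemma 1. If $Q$ has rank at most $m$, each $\omega_n$ lies in the closed set where $\lambda_{m+1}=0$ and $t_x=\sum_{k\le m}(S_x)_{kk}$ for all $x$. So does $\omega$, almost surely. This proves one direction of statement 2, and the other is immediate from (1). ∎

## C Proof of Theorem 3

**Lower bounds.** By Theorem 2, we may take a design in $\mathbb R^m$ with $t_x=\operatorname{tr}S_x$ and $\mathbb E\,t_x=1$. Since $0\le b_x\le\|S_x\|^2$,

$$
2F_x^2\|S_x\|^2+b_x\big(\mathbb E\,s_x^4-3F_x^2\big)\ge\sigma_x^2\|S_x\|^2 .
$$

Also $2F_xF_{x'}\ge\sigma_x\sigma_{x'}$ and $\langle S_x,S_{x'}\rangle\ge0$. Expanding (2) gives

$$
\operatorname{Var}\big(Q_p^\omega(s)\mid\omega\big)\ge\Big\|\sum_x\sigma_xS_x\Big\|^2\ge\frac1m\Big(\sum_x\sigma_xt_x\Big)^2 .
$$

The last step is the Cauchy–Schwarz inequality for $m$ eigenvalues. The law of total variance and Jensen's inequality give $V_m\ge\sigma^2/m$.

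For $m=1$ we have $S_x=t_x$. Put $a_x=\sqrt{F_x^2+\sigma_x^2}=F_x\sqrt{\min\{3,\kappa_x\}}$. Adding the squared conditional mean to (2) gives

$$
\mathbb E\big(Q_p^\omega(s)^2\mid\omega\big)\ge\sum_xa_x^2t_x^2+3\sum_{x\ne x'}F_xF_{x'}t_xt_{x'}\ge\Big(\sum_xa_xt_x\Big)^2 .
$$

Jensen's inequality gives $V_1\ge(\sum_xa_x)^2-F^2$.

**Upper bounds.** Let $R_x$ be the square of one Gaussian probe at $x$ if $\kappa_x\ge3$, and the squared score at one sampled label otherwise. This choice and the probabilities $\pi_x$ below are computed once from $s$, and then used on all models. At $s$, the variable $R_x$ has mean $F_x$ and variance $\sigma_x^2$.

For $m=1$, draw $x$ with probability $\pi_x\propto a_x$ and return $R_x/\pi_x$. This is an unbiased design with second moment $(\sum_xa_x)^2$. If some $a_x$ vanish, give those inputs a positive probability that tends to zero.

For general $m$, order the inputs by $F_x/\sigma_x$. Divide $[0,1)$ into consecutive intervals of lengths $\pi_x=\sigma_x/\sigma$. For $k\le m$, draw $U_k$ uniformly from $[(k-1)/m,k/m)$, and let $x_k$ be the input whose interval contains it. With all draws independent, return

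$$
\sum_{k=1}^m\frac{R^{(k)}_{x_k}}{m\pi_{x_k}} .
$$

Input $x$ is chosen $m\pi_x$ times on average, so this design is unbiased. Given the $x_k$, its variance is $\sigma^2/m$ and its mean is $(\sigma/m)\sum_kF_{x_k}/\sigma_{x_k}$.

The $k$th term of the last sum ranges over an interval of some length $\Delta_k$. The ordering ensures $\sum_k\Delta_k\le\Delta$. The conditional mean therefore has variance at most $(\sigma/m)^2\sum_k\Delta_k^2/4\le\sigma^2\Delta^2/(4m^2)$. ∎

## D Proof of Proposition 4

Identify $T_p$ with $\mathbb R^r$ so that $\mathcal F=J^\top J$. For $v\in\ker J$, the nonnegative variable $v^\top\hat{\mathcal F}v$ has mean zero. Hence, for every $J$, almost surely

$$
\operatorname{range}\hat{\mathcal F}\subseteq\operatorname{range}J^\top. \tag{3}
$$

Now give $J$ independent standard Gaussian entries, and condition on the seed and all replies. Given the past, each reply is a fixed linear function of $J$. By induction, the conditional law of $J$ is the standard Gaussian on the affine space of matrices consistent with the replies. Thus

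$$
J=J_0+PGP',
$$

where $J_0$ is fixed and $G$ is standard Gaussian. Here $P$ and $P'$ project onto the orthogonal complements of the backward and forward-mode queries, respectively.

Let $w$ be a column of $\hat{\mathcal F}$, which is fixed by the conditioning. Suppose that it is outside the span of the backward replies. If $w=J^\top a$, then $Pa\ne0$, and

$$
P'G^\top Pa\in U:=\operatorname{span}(w)+\operatorname{range}J_0^\top .
$$

Let $E=\operatorname{range}P'\cap U^\perp$. Since $\operatorname{rank}P'\ge d/2>2r$ and $\dim U\le r+1$, we have $\dim E\ge r$. The projection of $G^\top$ onto $E$ is a standard Gaussian map from $\mathbb R^r$ to $E$, so it is almost surely injective. But it would send $Pa\ne0$ to zero.

Hence $w\notin\operatorname{range}J^\top$ with conditional probability one. By (3), such a column occurs with probability zero. Fubini's theorem completes the proof. ∎

## E Proof of Theorem 5

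We use the following hypercontractive inequality (O'Donnell, 2014, Theorem 10.21). Let $g$ be a function of independent finite-valued variables whose outcomes all have probability at least $\alpha$. If $g$ is a sum of terms that each depend on at most two variables, then $\|g\|_{L^4}\le3\alpha^{-1/2}\|g\|_{L^2}$. We take $\alpha=\min_{x,y}p_x(y)$.

**Step 1: The classifier.** Let $Y=(Y_{xj})_{x\le N,\,j\le n}$ be independent labels with $Y_{xj}\sim p_x$. Let $s^Y\in T_{u_n}$ be the centred version of $j\mapsto s_x(Y_{xj})$, with $u_n$ as in Appendix B. Let $\mathcal P\subset L^2$ be the space of quadratic forms in the variables $s_x(Y_{xj})$. Its dimension $D$ is at most $(Nn)^2$.

Draw $d=n^5$ independent copies $Y^1,\dots,Y^d$. Let $\Gamma$ be the empirical Gram matrix, on these copies, of an orthonormal basis of $\mathcal P$. By hypercontractivity,

$$
\mathbb E\|\Gamma-I\|^2\le\frac{81D^2}{\alpha^2d}\longrightarrow0 .
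$$

By Hoeffding's inequality and a union bound, with probability tending to one every label frequency in every copy is within $n^{-1/4}$ of its probability. Fix copies with this property and with $\|\Gamma-I\|=o(1)$. Then, uniformly over $g\in\mathcal P$,

$$
\Big(\frac1d\sum_ig(Y^i)^2\Big)^{1/2}\ge(1-o(1))\|g\|_{L^2}. \tag{4}
$$

Put $s^i=s^{Y^i}$. For large $n$, Proposition 4 applies at $u_n$. Almost every $J$ is onto $T_{u_n}$ and gives an output of rank at most $m$. Choose such a $J$ whose columns $\tilde s^i$ satisfy

$$
\|\tilde s^i-s^i\|\,\big(1+\|\tilde s^i+s^i\|\big)\le1/n. \tag{5}
$$

The classifier $(u_n,J)$ has property 1. In particular, $\mathcal F_{ii}\to F(s)$ uniformly in $i$.

**Step 2: The output defines a design.** By (3), $v^\top\hat{\mathcal F}v=M(Jv)$ for a random psd form $M$ of rank at most $m$. Since $J$ is onto, $\mathbb E\,M=F$ on $T_{u_n}$. Factor

$$
M(f-\mathbb E_{u_n}f)=\Big\|\sum_{x,j}\beta_{xj}f_x(j)\Big\|^2,\qquad\beta_{xj}\in\mathbb R^m .
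$$

These vectors form a random design $\omega$. Taking $f$ to be the indicator of $(x,j)$ gives $\mathbb E\|\beta_{xj}\|^2=(1-1/n)/n$, so $\mathbb E\,t_x=1-1/n$.

For fresh labels $Y$, we have $Q_p^\omega(s)=M(s^Y)$. Given $\omega$, this variable belongs to $\mathcal P$. Let $h(\omega)$ be its $L^2$ norm. Lemma 1 gives $h\le K't$ for a constant $K'$, where $t=\sum_xt_x$. Hence $\mathbb E\,h<\infty$.

The form $M$ has operator norm at most $t$, so (5) gives $|\hat{\mathcal F}_{ii}-M(s^i)|\le t/n$. Jensen's inequality, the triangle inequality and (4) now yield

$$
\Big(\frac1d\sum_i\mathbb E\,\hat{\mathcal F}_{ii}^2\Big)^{1/2}\ge\mathbb E\Big(\frac1d\sum_i\hat{\mathcal F}_{ii}^2\Big)^{1/2}\ge(1-o(1))\,\mathbb E\,h-\frac Nn . \tag{6}
$$

**Step 3: Comparison with $V_m$.** Fix $\varepsilon>0$ and put $H=\mathbb E\,h+\varepsilon$. Reweight the law of $\omega$ by the density $(h+\varepsilon)/H$. Then rescale the design so that its quadratic form is multiplied by

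$$
\frac{H}{(1-1/n)(h+\varepsilon)}.
$$

The new design lies in $\mathbb R^m$ and has $\mathbb E\,t_x=1$, so it is invariant and unbiased. Its second moment at $s$ is at most $H^2/(1-1/n)^2$. By the definition of $V_m$, letting $\varepsilon\to0$ gives

$$
\mathbb E\,h\ge(1-1/n)\sqrt{F(s)^2+V_m(s)} .
$$

Insert this in (6), square, and subtract $d^{-1}\sum_i\mathcal F_{ii}^2$, which tends to $F(s)^2$. This proves property 2. ∎

## F Proof of Corollary 6

Fix an input with $s_x\ne0$ and normalize $F_x=1$. Let $a$ be the largest label probability, and let $z$ be the squared score of that label. Since the score is centred, the Cauchy–Schwarz inequality on the other labels gives $a^2z\le(1-a)(1-az)$. Thus $z\le(1-a)/a\le1$. A second application gives

$$
\kappa_x\ge az^2+\frac{(1-az)^2}{1-a}.
$$

The right side decreases on $z\le1$. Evaluating it at $z=(1-a)/a$ gives

$$
\kappa_x\ge\frac1{a(1-a)}-3 .
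$$

This is at least $3$ when $a\ge(3+\sqrt3)/6$. Then $\sigma=\sqrt2F$, so $V_m\ge2F^2/m$, and Gaussian Hutchinson attains this value.

For two labels, the last display is an equality. Take one input, two labels and $1/2\le a<(3+\sqrt3)/6$. Then MC has variance $(\kappa-1)F^2/m<2F^2/m$, so the threshold is sharp. ∎

## G Proof of Theorem 7

**Part 1.** For a score supported on one input $x$, Lemma 1 gives

$$
\mathrm{CV}^2=\operatorname{Var}t_x+\mathbb E\big[2\|S_x\|^2+(\kappa_x-3)b_x\big]. \tag{7}
$$

Two-label models have arbitrarily large $\kappa_x$. A bounded CV therefore forces $\mathbb E\,b_x=0$ and $\mathbb E\,t_x^2<\infty$. Conversely, under these conditions, (2) and Minkowski's inequality give

$$
\operatorname{Var}Q_p(s)\le3\,\mathbb E\Big(\sum_xt_xF_x\Big)^2\le3F^2\max_x\mathbb E\,t_x^2 .
$$

**Part 2.** Given $\omega$, the vector in (1) is now Gaussian in $\mathbb R^m$ with covariance $\sum_xF_xS_x$. List its eigenvalues in uniformly random order as $\mu_1,\dots,\mu_m$, so that $\mathbb E\,\mu_k=F/m$. Then $Q_p(s)$ has the law of $\sum_k\mu_k\zeta_k^2$, where $\zeta$ is standard Gaussian and independent of $\mu$.

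The conditional mean given $\zeta$ is $(F/m)\sum_k\zeta_k^2$. This has the law of Gaussian Hutchinson at $s$. Jensen's inequality proves the claim.

**Part 3.** By part 1, $b_x=0$. Since $\|S_x\|^2\ge t_x^2/m$, (7) gives

$$
\mathrm{CV}^2\ge\operatorname{Var}t_x+\frac2m\,\mathbb E\,t_x^2\ge\frac2m .
$$

Equality forces $t_x=1$ and $S_x=I/m$ almost surely, for every $x$. The Gaussian linear map in (1) then has the same covariance as the Hutchinson design in Table 1, and hence the same law. ∎
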